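# LEARNING OPTIMAL VALUES OF CONVEX STOCHASTIC PROGRAMS: SHARP EXPONENTS FOR LATENT DIMENSION AND SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Permutation-invariant networks are often trained to predict the optimal value of a stochastic program from a set of scenarios. A recent paper shows that DeepSets approximates any Wasserstein-stable function of $N$ points in $[0,1]^D$ to accuracy $\tau$ with latent dimension $O(\tau^{-D})$, and leaves open whether the dependence on $D$ can be improved. We settle this question for programs with $r$ shared decision variables and a cost that is bounded, Lipschitz in both arguments, and convex in the decision. For fixed $D$ and $r$, the worst-case latent dimension has order $\min\{N,\tau^{-\alpha}\}$ up to logarithmic factors, with an explicit exponent $\alpha$. This exponent equals $D$ exactly when $r\ge 2D$. In the intermediate range $D<r<2D$, it equals $D+1-2D/r$, except at $(D,r)=(2,3)$, where it equals $12/7$. We also show that, if $2D+r>4$ and $N$ exceeds a constant, then $\Theta(\varepsilon^{-(2D+r)/4})$ noiseless labels are necessary and sufficient for squared risk $\varepsilon$ under the worst-case input distribution. Selecting the training sets from a pool does not improve this order.

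## 1 INTRODUCTION

The optimal value of a scenario-based program does not depend on the order of its scenarios. DeepSets (Zaheer et al., 2017) has the same symmetry, and networks of this type serve as surrogates in two-stage stochastic optimization (Dumouchelle et al., 2022; Zhou et al., 2025). Their cost depends on how many features they pool and on how many solved instances they need for training.

Anonymous (2026) proved that neither quantity has to grow with the number of scenarios $N$ when the target is Lipschitz in Wasserstein distance. Their Soft-Histogram Encoder reaches accuracy $\tau$ with $O(\tau^{-D})$ features. They also propose a rule, PAMS, for choosing which instances to label, and they test their results on a resource-allocation problem.

That analysis gives no lower bound, and it does not use the fact that the target is an optimal value. In a stochastic program, the scenarios interact only through a shared decision, and the objective is often convex in that decision. This suggests a more specific question: *how many shared decision variables does a convex program need before a histogram of its scenarios becomes an optimal summary?*

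We show that the answer is $2D$, and we find the optimal exponent below this threshold. Throughout, the scenario dimension $D$ and the decision dimension $r$ are fixed. Costs are bounded, Lipschitz in both arguments, and convex in the decision.

▷ **Sharp latent-dimension exponent.** In Sec. 4.1, we determine the worst-case latent dimension for every $D$, $r$ and $N$, up to logarithmic factors. The central case is $D<r<2D$. There we beat the histogram by a power of $\tau$, using an interpolation rule adapted to the cost. A matching example combines point–hyperplane incidences with a Hadamard matrix. The lower bound allows arbitrary continuous encoders that depend on both the target and $N$.

▷ **Sharp sample complexity.** In Sec. 4.2, we show that $O(\varepsilon^{-(2D+r)/4})$ i.i.d. noiseless labels suffice for squared risk $\varepsilon$ when $2D+r>4$. This order is optimal in the worst case once $N$ exceeds a constant. The lower bound covers every pool-based selection rule, including PAMS.

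▷ **The resource-allocation benchmark.** In Sec. 5, we show that the benchmark of Anonymous (2026) has $r=1$. An explicit encoder with 52 features approximates its objective value within $2\times10^{-4}$ for all $N$ and $D$.

## 2 RELATED WORK

Table 1: Bounds for DeepSets with fixed $D$ and $r$. The notation $\widetilde\Theta$ hides powers of $\log(1/\tau)$.

| Study | Targets | Latent dim. | Training sets |
|---|---|---|---|
| Wagstaff et al. (2022) | Continuous, $D=1$ | $N$ for universality | – |
| Syed et al. (2026) | Continuous | $\ge D(N-1)$ for universality | – |
| Zhou et al. (2026) | Wasserstein-stable | $O_\tau(\log N)$ | – |
| Anonymous (2026) | Wasserstein-stable | $O(\tau^{-D})$ | Independent of $N$ |
| This paper | Convex optimal values | $\widetilde\Theta(\min\{N,\tau^{-\alpha}\})$ | $\Theta(\varepsilon^{-(2D+r)/4})$ [a] |

[a] For $2D+r>4$ and $N$ above a constant.

Lower bounds on the latent dimension have mainly concerned universality at a fixed set size. Wagstaff et al. (2022) and Syed et al. (2026) use the Borsuk–Ulam theorem to find two sets with the same encoding. They do not give rates in $\tau$ for stable targets. Zweig & Bruna (2022) use a rank argument to bound the width of DeepSets with analytic activations. Our reduction is also to a rank problem. It produces collisions through the splitting argument of Hobby & Rice (1965), iterated as in Stromquist & Woodall (1985).

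The relevant rank is the entrywise approximate rank (Alon et al., 2013), which is closely related to Kolmogorov widths. Our exponent $2/3$ for $r=1$ corresponds to the classical width of $W_1^2$ in the uniform norm (Gluskin, 1974). Konovalov & Maiorov (2010) determine the widths of multivariate convex functions in $L_1$. Siegel & Xu (2021) determine those of ReLU ridge functions in $L_2$, which correspond to the exponent $2r/3$. These results concern a fixed class of functions. Here the class is an arbitrary $D$-parameter Lipschitz family of convex functions, and both dimensions enter the answer.

Several of our tools are classical. We use the multiscale method and subspaces of Kashin (1977) and Garnaev & Gluskin (1984), and polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975). Our rank lower bound uses the spectral method familiar from communication complexity (Forster, 2002). In that field, Hatami et al. (2020) showed that point–hyperplane matrices can be hard even in constant dimension. The sample bound applies a standard covering argument to the entropy estimate of Bronshtein (1976).

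## 3 PROBLEM SETTING

### 3.1 Convex Stochastic Programs

Scenarios lie in $\mathcal K=[0,1]^D$ and decisions lie in $\Lambda=[0,1]^r$, where $D,r\ge1$. The empirical measure of $\mathbf x\in\mathcal K^N$ is $\mu_{\mathbf x}$. Positive constants $c,C$ depend only on $D$ and $r$ and may change between occurrences.

**Assumption 1** (Convex cost). *The cost $g:\mathcal K\times\Lambda\to[-1,1]$ is $1$-Lipschitz in each argument for the Euclidean norm, and $g(x,\cdot)$ is convex for every $x$.*

Let $\mathcal G$ be the class of such costs. The target is the optimal value

$$F_g(\mu)=\min_{\lambda\in\Lambda}\int g(x,\lambda)\,d\mu(x).$$

It satisfies $|F_g(\mu)-F_g(\nu)|\le W_1(\mu,\nu)$, so it is Wasserstein-stable with constant $1$.

After rescaling, this model includes two-stage programs with box-constrained first-stage decisions and convex Lipschitz recourse costs. It includes conditional value at risk of a Lipschitz loss, with $r=1$ (Rockafellar & Uryasev, 2000). By duality, it also includes concave allocation problems with $r$ shared resources, provided their dual costs are Lipschitz and their optimal prices are uniformly bounded.

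### 3.2 Learning Problem

**Latent dimension.** Let $m_N(g,\tau)$ be the least $m\ge1$ for which some continuous $\phi:\mathcal K\to\mathbb R^m$ and $\rho:\mathbb R^m\to\mathbb R$ satisfy

$$\sup_{\mathbf x\in\mathcal K^N}\left|F_g(\mu_{\mathbf x})-\rho\Big(\frac1N\sum_{i=1}^N\phi(x_i)\Big)\right|\le\tau .$$

Both maps may depend on $g$, $N$ and $\tau$. We study $m^\star(N,\tau)=\sup_{g\in\mathcal G}m_N(g,\tau)$.

**Sample complexity.** A learner does not know $g$ and receives $M$ pairs $(X,F_g(\mu_X))$. Under a distribution $\mathcal D_N$ on $\mathcal K^N$, the risk of its predictor $h$ is $\mathbb E_{X\sim\mathcal D_N}(h(X)-F_g(\mu_X))^2$.

## 4 MAIN RESULTS

We first state the latent-dimension result and then the sample-complexity result. Complete proofs are in the appendix.

### 4.1 Sharp Latent-Dimension Exponent

Put $d=\min\{D,r\}$ and

$$\alpha=\begin{cases}\max\left\{\dfrac{2rd}{r+2d},\ d+1-\dfrac{2d}{r}\right\},& r<2D,\\[2mm] D,& r\ge 2D.\end{cases}$$

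Let $\Gamma(\tau)=1$ if $d\le2$ or $r\ge2D$. Let $\Gamma(\tau)=\log^4(1/\tau)$ if $r=3\le D$. In all other cases, let $\Gamma(\tau)=\log(1/\tau)$.

**Theorem 4.1.** *For every $N\ge1$ and $0<\tau\le1/2$,*

$$c\min\{N,\tau^{-\alpha}\}\le m^\star(N,\tau)\le C\min\{N,\tau^{-\alpha}\Gamma(\tau)\}.$$

*Moreover, for each $g\in\mathcal G$, a single encoder–decoder pair of latent dimension at most $C\tau^{-\alpha}\Gamma(\tau)$ has error at most $\tau$ for all $N$.*

Table 2: The exponent $\alpha$. Bold entries lie in the range $D<r<2D$.

| | $r=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|---|
| $D=1$ | 2/3 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $D=2$ | 2/3 | 4/3 | **12/7** | 2 | 2 | 2 | 2 | 2 |
| $D=3$ | 2/3 | 4/3 | 2 | **5/2** | **14/5** | 3 | 3 | 3 |
| $D=4$ | 2/3 | 4/3 | 2 | 3 | **17/5** | **11/3** | **27/7** | 4 |

The proof treats $g$ as a matrix whose rows are scenarios and whose columns are decisions. A low-rank approximation of this matrix gives an encoder. Conversely, our hard costs have scenarios that force any prescribed decision to be optimal. For such costs, an accurate encoder with $m\le cN$ gives a low-rank approximation. Appendix A proves these reductions, and Appendices B and C bound the rank.

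Since $\alpha<D$ whenever $r<2D$, the histogram rate is optimal on this class exactly when $r\ge2D$. In particular, the exponent in Theorem 4.1 of Anonymous (2026) cannot be lowered for general Wasserstein-stable targets, even at a single set size $N\asymp\tau^{-D}$.

### 4.2 Sharp Sample Complexity

**Theorem 4.2.** *Suppose that $2D+r>4$.*

*(i) Let $N\ge1$, $0<\varepsilon\le1/4$ and $0<\zeta<1$. There is a learner with the following guarantee for every $g\in\mathcal G$ and every $\mathcal D_N$. Given*

$$M\ge C\left(\varepsilon^{-(2D+r)/4}+\varepsilon^{-1}\log(1/\zeta)\right)$$

*i.i.d. labeled sets, it returns a DeepSets predictor of latent dimension at most $C\varepsilon^{-\alpha/2}\Gamma(\varepsilon)$. This predictor has risk at most $\varepsilon$ with probability at least $1-\zeta$.*

*(ii) Let $N\ge C$ and $0<\varepsilon\le c$. There is a distribution $\mathcal D_N$ under which any learner that attains risk at most $\varepsilon$ with probability at least $3/4$, for every $g\in\mathcal G$, needs a budget of at least $c\,\varepsilon^{-(2D+r)/4}$ labels. This holds even if the learner knows $\mathcal D_N$, adaptively selects the sets to label from its support, and outputs an arbitrary predictor.*

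The sample bound of Anonymous (2026) is expressed through network sizes that are not quantified. For convex optimal values, Theorem 4.2 gives an explicit polynomial of the optimal degree. PAMS may help on particular distributions, but by part (ii) it cannot improve the worst-case order.

### 4.3 Discussion

**The intermediate range.** When $D<r<2D$, neither argument of $g$ gives a saving by itself. Discretizing the scenarios costs $\tau^{-D}$ features. A subspace that approximates all convex functions of the decision needs dimension at least $c\tau^{-(r-1)}\ge c\tau^{-D}$, by Proposition C.3 applied with scenario dimension $r$.

The saving comes from adapting to the cost. Jensen gaps are nonnegative and depend linearly on the function. An interpolation rule that is accurate for the average row of $g$ is therefore accurate for most rows at each decision. The residual matrix then has small columns and can be compressed.

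**The threshold $r=2D$.** At accuracy $\tau$, a Lipschitz function can vary independently on about $\tau^{-D}$ scenario cells. A convex function can vary independently on about $\tau^{-r/2}$ decision cells. When $r\ge2D$, there is room for a Hadamard matrix of order about $\tau^{-D}$. Below this threshold, our example uses larger decision cells and places a movable crease inside each one. Balancing the number of cells against the number of crease positions gives $\alpha$.

## 5 THE RESOURCE-ALLOCATION BENCHMARK

The benchmark of Anonymous (2026) maximizes $\frac1N\sum_i u(x_i,p_i)$ subject to $p_i\ge0$ and $\frac1N\sum_ip_i\le1$, where

$$u(x,p)=\frac1D\sum_{k=1}^D\log(1+x_kp)-\frac{p^2}{40}.$$

Slater's condition holds, so the optimal value is $\min_{\lambda\ge0}\frac1N\sum_i g(x_i,\lambda)$, with

$$g(x,\lambda)=\lambda+\max_{p\ge0}\{u(x,p)-\lambda p\}.$$

The maximizer $p(x,\lambda)$ lies in $[0,20]$. By strong concavity it is $20$-Lipschitz in $\lambda$, and $\partial_\lambda g=1-p(x,\lambda)$. Since $\partial_pu(x,1)\le0.45$, the function $g(x,\cdot)$ is nondecreasing for $\lambda\ge0.45$. Hence the minimum is attained in $[0,0.45]$. The restriction of $g/20$ to $\lambda\in[0,1]$ satisfies Assumption 1 with $r=1$.

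Because this cost is smooth in $\lambda$, a direct encoder does even better than Theorem 4.1. Take $m\ge2$ equally spaced prices $0=\lambda_1<\dots<\lambda_m=0.45$, and set

$$\phi(x)=(g(x,\lambda_k))_{k\le m},\qquad \rho(z)=\min_kz_k.$$

A minimizer is either an endpoint or a stationary point within half a grid step of some $\lambda_k$. The error is therefore at most $2.5\,(0.45/(m-1))^2$, for every $N$ and $D$. This is below $2\times10^{-4}$ for $m=52$ and below $1.3\times10^{-7}$ for $m=2048$.

Anonymous (2026) report that no $m\le2048$ reached error $2\times10^{-4}$ for $D=8,16,32$. If that error is measured in the units of the objective, the latent dimension cannot be the cause.

## 6 CONCLUSION

For bounded Lipschitz costs that are convex in $r$ shared decisions, we determined the optimal exponent of the DeepSets latent dimension at every set size. The histogram rate is optimal for $r\ge2D$ and can be improved by a power of the accuracy otherwise. We also found the worst-case order of the number of labels when $2D+r>4$ and $N$ exceeds a constant.

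Three questions are left open. (i) The bounds in Theorem 4.1 differ by logarithmic factors when $d\ge3$ and $r<2D$. (ii) We do not track how the constants depend on $D$ and $r$. (iii) We do not bound the network sizes or the running time of the learner.

## REFERENCES

N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Anonymous. Learning Wasserstein-stable permutation-invariant functions: N-independent latent dimension and sample complexity. Submitted to ICLR 2027, 2026.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17, 1976.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

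R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

J. Dumouchelle, R. Patel, E. B. Khalil, and M. Bodur. Neur2SP: Neural two-stage stochastic programming. *NeurIPS*, 2022.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 277, 1984.

E. D. Gluskin. On a problem concerning diameters. *Dokl. Akad. Nauk SSSR*, 219, 1974.

H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.

C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 16, 1965.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 11, 1977.

V. N. Konovalov and V. E. Maiorov. Widths of some classes of convex functions and bodies. *Izv. Math.*, 74, 2010.

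R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2, 2000.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.

W. Stromquist and D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 108, 1985.

A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner. Universal approximation of functions on sets. *JMLR*, 23, 2022.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

M. Zhou, E. Liang, M. Chen, and S. H. Low. Partially permutation-invariant neural network for solving two-stage stochastic AC-OPF problem. *IEEE Trans. Power Syst.*, 2025.

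M. Zhou, E. Liang, and M. Chen. $O(\log N)$ latent dimension suffices for universal approximation of permutation-invariant functions. *ICML*, 2026.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

# APPENDIX

## A APPROXIMATE RANK AND LATENT DIMENSION

For a real function $A(x,y)$, let $\operatorname{rank}_\epsilon(A)$ be the least $m\ge0$ for which there are $\mathbb R^m$-valued maps $a,b$ with $|A(x,y)-\langle a(x),b(y)\rangle|\le\epsilon$ everywhere. We use three immediate properties.

- When matrices are added, ranks and errors add.
- When blocks of rows are stacked, ranks add and the error is the largest block error.
- Replacing the rows, or the columns, by linear combinations with coefficient $\ell_1$-norm at most $s$ preserves a rank bound and multiplies the error by at most $s$.

### A.1 Encoder Construction

**Lemma A.1.** *For $g\in\mathcal G$, a single continuous encoder–decoder pair of latent dimension $\max\{1,\operatorname{rank}_{\tau/2}(g)\}$ approximates $F_g$ within $\tau$ for all $N$.*

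*Proof.* Let $\langle a(x),b(\lambda)\rangle$ approximate $g$ within $\tau/2$. As in the Soft-Histogram Encoder, take a finite continuous partition of unity $(\theta_l)$ on $\mathcal K$, with $\theta_l$ supported within distance $\tau/4$ of a point $c_l\in\mathcal K$. Put $\phi=\sum_l\theta_l\,a(c_l)$. Then

$$|g(x,\lambda)-\langle\phi(x),b(\lambda)\rangle|\le3\tau/4.$$

Let $\rho(z)$ be the minimum of $\langle z,b(\lambda)\rangle$ over a finite $\tau/4$-net of $\Lambda$. Averaging over the input and minimizing preserve the displayed error. Restricting to the net adds at most $\tau/4$. □

### A.2 Exact Collisions at a Fixed Set Size

The next lemma converts an identity between measures into an exact identity between multisets.

**Lemma A.2.** *Let $\Psi:\mathcal K\to\mathbb R^p$ be continuous, and let*

$$S_k=\Big\{\sum_{i=1}^k\big(\Psi(x_i)-\Psi(x_i')\big):x_i,x_i'\in\mathcal K\Big\}.$$

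*Then $k\cdot\operatorname{conv}(S_1)\subseteq S_{k+p}$ for every integer $k\ge1$.*

*Proof.* The sets $S_k$ are compact. They increase with $k$, because $0\in S_1$.

**Step 1: halve a sum.** Let $w=\sum_{i=1}^j(\Psi(x_i)-\Psi(x_i'))$. Define a continuous curve $Y:[0,j]\to\mathbb R^p$ by $Y(0)=0$ and

$$Y(i-1+t)=Y(i-1)+\Psi((1-t)x_i'+tx_i)-\Psi(x_i'),\qquad 0\le t\le1.$$

Then $Y(j)=w$. For a unit vector $y\in\mathbb R^{p+1}$, cut $[0,j]$ into consecutive intervals of lengths $jy_0^2,\dots,jy_p^2$. Add the increments of $Y$ over these intervals with signs $\operatorname{sgn}(y_l)$. This defines an odd map from the sphere to $\mathbb R^p$. It is continuous because the $l$-th increment tends to zero with $y_l$.

By the Borsuk–Ulam theorem, this map has a zero. At that zero, the positive intervals and the negative intervals each have total increment $w/2$. Cutting also at the integers leaves at most $j+p$ intervals, each with increment in $S_1$. One of the two signs is carried by at most half of them. Thus $w/2\in S_{\lfloor(j+p)/2\rfloor}$.

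**Step 2: iterate.** Step 1 gives $\frac12S_{2i+p}\subseteq S_{i+p}$, and hence $2^{-l}S_{2^lk}\subseteq S_{k+p}$ for every $l\ge0$. If $v$ is a convex combination of points of $S_1$ with weights in $2^{-l}\mathbb Z$, then $2^lkv\in S_{2^lk}$, so $kv\in S_{k+p}$. Such $v$ are dense in $\operatorname{conv}(S_1)$, and $S_{k+p}$ is closed. □

### A.3 Pinned Costs

**Definition A.3.** *A cost $g\in\mathcal G$ is $R$-pinned if, for every $\lambda^0\in\Lambda$, there are scenarios $z_1,\dots,z_R$, called pins, such that for all $k$ and $\lambda$,*

$$g(z_k,\lambda)\ge g(z_k,\lambda^0)=0,\qquad \sum_{k=1}^Rg(z_k,\lambda)\ge\|\lambda-\lambda^0\|_2.$$

Let $n=\lfloor N/(R+1)\rfloor$. Given $x_1,\dots,x_n$, form a multiset $X$ of size $N$ by adding $n$ copies of each pin and then further copies of $z_1$. Since each $g(x_i,\cdot)$ is $1$-Lipschitz, $\lambda^0$ is optimal for $X$. Therefore

$$F_g(\mu_X)=\frac1N\sum_{i=1}^ng(x_i,\lambda^0).\tag{1}$$

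**Proposition A.4.** *If $g$ is $R$-pinned, then*

$$m_N(g,\tau)+1\ge\min\left\{\frac{N}{4(R+1)},\ \operatorname{rank}_{4(R+1)\tau}(g)\right\}.$$

*Proof.* Let $(\phi,\rho)$ attain $m=m_N(g,\tau)$. We may assume that $N>4(R+1)(m+1)$. Then $k=n-m-1$ satisfies $k\ge n/2\ge N/(4(R+1))$.

Fix $\lambda^0$ and put $f=g(\cdot,\lambda^0)$. Let $\Delta$ be the uniform distance from $f$ to $V=\operatorname{span}\{1,\phi_1,\dots,\phi_m\}$, and suppose that $\Delta>0$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation $1$ annihilates $V$ and integrates $f$ to $\Delta$. Its total mass is zero, so it equals $(\nu-\nu')/2$ for probability measures $\nu,\nu'$. For $\Psi=(\phi,f)$, we obtain

$$(0,2\Delta)=\iint\big(\Psi(x)-\Psi(x')\big)\,d\nu(x)\,d\nu'(x')\in\operatorname{conv}(S_1).$$

Lemma A.2 with $p=m+1$ gives two $n$-point multisets whose $\phi$-sums agree and whose $f$-sums differ by $2k\Delta$. Complete both with the same pins for $\lambda^0$. The resulting sets have the same encoding, while by (1) their targets differ by $2k\Delta/N$. Hence $\Delta\le N\tau/k\le4(R+1)\tau$.

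This holds for every $\lambda^0$, and $\dim V\le m+1$. □

## B UPPER BOUND ON THE APPROXIMATE RANK

We first recall how to compress vectors of small Euclidean norm. We then construct the adapted interpolation rule, apply it to finite families, and sum over scales.

### B.1 Compression of Small Vectors

Put $\omega(s)=s\log(e/s)$ for $0<s\le1$ and $\omega(s)=1$ for $s\ge1$. This function is nondecreasing, and $\omega(As)\le A\omega(s)$ for $A\ge1$.

**Lemma B.1.** *Suppose that all rows, or all columns, of a matrix are vectors in $\mathbb R^n$ with mean square at most $\sigma^2$. Then its $\epsilon$-rank is at most $Cn\,\omega(\sigma^2/\epsilon^2)$.*

*Proof.* Garnaev & Gluskin (1984), sharpening Kashin (1977), proved the following with an absolute constant $C_0$. For $1\le k<n$, some $k$-dimensional subspace $E\subset\mathbb R^n$ satisfies

$$\operatorname{dist}_\infty(y,E)\le C_0\sqrt{\log(en/k)/k}\;\|y\|_2\qquad\text{for all }y\in\mathbb R^n.$$

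Put $s=\sigma^2/\epsilon^2$. If $s\ge1$, use rank $n$. If $ns\le1$, use rank zero. Otherwise take $k=\lceil(1+C_0^2)n\omega(s)\rceil\le Cn\omega(s)$. If $k\ge n$, there is nothing to prove. If $k<n$, then $\log(en/k)\le\log(e/s)$, and the displayed distance is at most $\epsilon$. □

### B.2 Cost-Adapted Interpolation

Let $\mathcal C$ be the class of convex $1$-Lipschitz functions from $\Lambda$ to $[-1,1]$.

**Lemma B.2.** *Let $f_1,\dots,f_n\in\mathcal C$ and $0<\eta\le1$. There are a set $P\subset\Lambda$ with $|P|\le C\eta^{-r/2}$ and probability vectors $w(\lambda)$ on $P$ such that the operator $Tf(\lambda)=\sum_{p\in P}w_p(\lambda)f(p)$ satisfies*

$$\frac1n\sum_{i=1}^n|f_i(\lambda)-Tf_i(\lambda)|\le3\eta\qquad\text{for every }\lambda\in\Lambda.$$

*Proof.* Let $\bar f$ be the average of the $f_i$, and let $E=\{(\lambda,t):\lambda\in\Lambda,\ \bar f(\lambda)\le t\le2\}$. By Bronshtein & Ivanov (1975), a convex body of diameter at most $C$ in $\mathbb R^{r+1}$ is within Hausdorff distance $\eta$ of the convex hull of at most $C\eta^{-r/2}$ of its points. Call these points $(p,t_p)$.

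Approximate $(\lambda,\bar f(\lambda))$ within $\eta$ by a convex combination of these points, with weights $w_p(\lambda)$. The point $\lambda'=\sum_pw_p(\lambda)p$ satisfies $\|\lambda'-\lambda\|_2\le\eta$, and

$$T\bar f(\lambda)\le\sum_pw_p(\lambda)t_p\le\bar f(\lambda)+\eta\le\bar f(\lambda')+2\eta.$$

By Jensen's inequality, each $Tf_i(\lambda)-f_i(\lambda')$ is nonnegative. By the display, their average is at most $2\eta$. Finally, $|f_i(\lambda)-f_i(\lambda')|\le\eta$. □

### B.3 Finite Families of Differences of Convex Functions

**Proposition B.3.** *Let $r\ge3$. Suppose that $u_1,\dots,u_n$ are differences of functions in $\mathcal C$ and that $|u_i|\le\delta$. Then the matrix $(u_i(\lambda))$ has $\epsilon$-rank at most*

$$Cn\,\omega\big(\delta n^{-2/r}/\epsilon^2\big).$$

*Proof.* Put $s=\delta n^{-2/r}/\epsilon^2$, $K=\lfloor\log_2n\rfloor$ and $\eta_k=(2^k/n)^{2/r}$.

**Step 1: decompose the rows.** For $0\le k\le K$, apply Lemma B.2 with accuracy $\eta_k$ to the $2n$ convex functions that define the $u_i$. This gives an operator $T_k$ and a set $P_k$ with $|P_k|\le C2^{-k}n$. Put $T_{K+1}=0$ and $e_{i,k}=u_i-T_ku_i$. Then

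$$\frac1n\sum_ie_{i,k}(\lambda)^2\le12\,\delta\eta_k\qquad(0\le k\le K+1,\ \lambda\in\Lambda).\tag{2}$$

For $k\le K$, this holds because $|e_{i,k}|\le2\delta$ and the average of $|e_{i,k}(\lambda)|$ is at most $6\eta_k$. For $k=K+1$, it holds because $u_i^2\le2\delta$ and $\eta_{K+1}\ge1$. Telescoping gives

$$u_i=e_{i,0}+\sum_{k=0}^KT_0T_1\cdots T_k\,e_{i,k+1}.\tag{3}$$

The $k$-th term of the sum is a convex combination of the values of $e_{i,k+1}$ on $P_k$, with weights independent of $i$.

**Step 2: compress half of the rows.** Call $i$ good if, for every $k\le K$, the mean square of $e_{i,k+1}$ on $P_k$ is at most $48(k+1)^2\delta\eta_{k+1}$. Average (2) over $P_k$ and apply Markov's inequality. The fraction of rows that are not good is at most $\sum_{k\ge0}\frac1{4(k+1)^2}<\frac12$.

Apply Lemma B.1 to the columns of $(e_{i,0}(\lambda))$ with error $\epsilon/2$. For each $k$, apply it to the good rows of $(e_{i,k+1}(p))_{p\in P_k}$ with error $\epsilon/(4(k+1)^2)$. By (3), the good rows of $(u_i(\lambda))$ have $\epsilon$-rank at most

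$$Cn\,\omega(s)+C\sum_{k=0}^K2^{-k}n\,\omega\big(C(k+1)^62^{2k/r}s\big)\le Cn\,\omega(s)\sum_{k\ge0}(k+1)^62^{-k(1-2/r)}.$$

The series converges because $r\ge3$.

**Step 3: repeat on the remaining rows.** Apply Steps 1 and 2 to the rows that are not good, with operators rebuilt for those rows, and continue until none remain. At stage $l$ there are $n_l\le2^{-l}n$ rows. The rank used at that stage is at most

$$Cn_l\,\omega\big((n/n_l)^{2/r}s\big)\le C2^{-l(1-2/r)}n\,\omega(s).$$

Stacking the blocks and summing over $l$ proves the claim. □

### B.4 Summation over Scales

**Proposition B.4.** *Every $g\in\mathcal G$ satisfies $\operatorname{rank}_\tau(g)\le C\tau^{-\alpha}\Gamma(\tau)$ for $0<\tau\le1/2$.*

*Proof.* Let $J$ be the least integer with $\sqrt{D+r}\,2^{-J}\le\tau/2$. Take nested partitions of $\mathcal K$ into $2^{jD}$ dyadic cubes, and let $\pi_jx$ be the lower corner of the level-$j$ cube containing $x$. Replacing $x$ by $\pi_Jx$ gives rank at most $2^{JD}$, which settles the case $r\ge2D$.

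Now let $r<2D$ and put $\beta=1+2d/r\in(2,3]$. We claim that, for positive $\epsilon_j$ with $\sum_j\epsilon_j\le\tau/2$,

$$\operatorname{rank}_\tau(g)\le C+C\sum_{j=1}^J2^{jd}\,\omega\big(2^{-j\beta}/\epsilon_j^2\big).\tag{4}$$

**Step 1: prove (4) for $D<r<2D$.** Here $r\ge3$ and $d=D$. The matrix $g(\pi_jx,\lambda)-g(\pi_{j-1}x,\lambda)$ has at most $2^{jD}$ distinct rows. Each is a difference of functions in $\mathcal C$ and is bounded by $\sqrt D\,2^{-j}$. Proposition B.3 bounds its $\epsilon_j$-rank by the $j$-th term of (4). Adding these matrices to $g(\pi_0x,\lambda)$, which has rank at most one, gives $g(\pi_Jx,\lambda)$. This is within $\tau/2$ of $g$.

**Step 2: prove (4) for $r\le D$.** Here $d=r$ and $\beta=3$, and fixed grids suffice. Let $I_j$ be piecewise multilinear interpolation on $G_j=\Lambda\cap2^{-j}\mathbb Z^r$. For $f\in\mathcal C$, let $y_j$ be the restriction of $f-I_{j-1}f$ to $G_j$. Then

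$$I_Jf=I_0f+\sum_{j=1}^JI_jy_j,\qquad \|f-I_Jf\|_\infty\le\tau/2,\qquad\|y_j\|_\infty\le C2^{-j}.$$

On $G_j$ we have $I_{j-1}=A_1\cdots A_r$. The operator $A_k$ averages the two neighbors in direction $k$ at points whose $k$-th grid index is odd, and leaves the other values unchanged. Its $\ell_1$ operator norm is at most $2$.

Along a grid line, the slopes of $f$ are nondecreasing and lie in $[-1,1]$. The entries of $(A_k-I)f$ are therefore nonnegative and sum to at most $2^{-j}$ on each line in direction $k$. Since

$$A_1\cdots A_r-I=\sum_kA_1\cdots A_{k-1}(A_k-I),$$

we get $\|y_j\|_1\le C2^{j(r-2)}$. Hence $y_j$ has mean square at most $C2^{-3j}$.

Apply Lemma B.1 to these vectors for all $f=g(x,\cdot)$. Since $I_j$ forms convex combinations and $I_0$ has rank $2^r$, we obtain (4).

**Step 3: choose the errors.** Note that $\alpha=\max\{2d/\beta,\ d+2-\beta\}$.

If $d\le2$, then $d<\beta$. Choose an integer $j_0$ with $2^{j_0}\asymp\tau^{-2/\beta}$, and put $\epsilon_j=\tau/(8(1+|j-j_0|)^2)$. The terms with $j\le j_0$ sum to at most $C2^{j_0d}$. Fix $\theta\in(d/\beta,1)$. Since $\omega(s)\le Cs^\theta$, the term with $j=j_0+l$ is at most $C2^{j_0d}(1+l)^42^{-l(\theta\beta-d)}$. The total is at most $C\tau^{-2d/\beta}$.

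If $d\ge3$, use $\omega(s)\le CJs$, which is valid for $s\ge2^{-J\beta}$. Either $d>\beta$ or $d=r=3$. In the first case, $\epsilon_j=\tau/(4(1+J-j)^2)$ bounds (4) by $CJ\tau^{-2}2^{J(d-\beta)}$. In the second case, $\epsilon_j=\tau/(2J)$ bounds it by $CJ^4\tau^{-2}$. Since $2^J\asymp1/\tau$, the proposition follows. □

## C LOWER BOUND AND PROOF OF THE LATENT-DIMENSION RESULT

We first show how to combine many small perturbations into one pinned cost. We then give a kernel of large approximate rank and realize it through such perturbations.

### C.1 Gluing Construction

**Lemma C.1.** *Let $A,L\ge1$ be integers and let $\mathcal E$ be an index set with $|\mathcal E|\le AL^{2D}$. For $e\in\mathcal E$, let $w_e(z,\lambda)$ be smooth on $\mathcal K\times\Lambda$, with*

$$|w_e|,\ \|\nabla_zw_e\|\le AL^{-2},\qquad\|\nabla_\lambda w_e\|,\ \|\nabla_\lambda^2w_e\|_{\rm op}\le A.$$

*Then there are an $R$-pinned cost $g\in\mathcal G$ and maps $\iota_e:\mathcal K\to\mathcal K$ such that*

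$$g(\iota_e(z),\lambda)=\kappa\big(A\|\lambda\|_2^2+|w_e(z,\lambda)|\big).$$

*The constants $\kappa>0$ and $R$ depend only on $A,D,r$. The maps $\iota_e$ and the pins do not depend on the functions $w_e$.*

*Proof.* For a cube $B\subset\mathcal K$, let $B'$ be the concentric cube with half the side length. Let $\iota_B:\mathcal K\to B'$ be the map given by scaling and translation. Let $T_B$ be projection onto $B'$ followed by $\iota_B^{-1}$. Let $\xi_B:\mathcal K\to[0,1]$ equal $1$ on $B'$ and vanish outside the interior of $B$. We can take $\xi_B$ and $T_B$ to have Lipschitz constant at most $4/\operatorname{side}(B)$.

Choose cubes $B_0,\dots,B_r$ of side $1/(r+1)$ with disjoint interiors. Divide $B_0'$ into $(AL^2)^D$ equal cubes, and assign a different one, $Q_e$, to each $e$. Put $\iota_e=\iota_{Q_e}$ and

$$\frac{g(x,\lambda)}\kappa=\xi_{B_0}(x)A\|\lambda\|_2^2+\sum_{e}\xi_{Q_e}(x)\,|w_e(T_{Q_e}x,\lambda)|+\sum_{k=1}^r\xi_{B_k}(x)\,|\lambda_k-(T_{B_k}x)_1|.$$

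For $x\in Q_e$, the right side is the maximum of the two functions $A\|\lambda\|_2^2\pm\xi_{Q_e}(x)w_e(T_{Q_e}x,\lambda)$. Both are convex by the Hessian bound. Convexity for the other $x$ is immediate.

Each summand is bounded and Lipschitz in both arguments, uniformly in $L$. For the summands indexed by $e$, the factor $L^2$ from $\xi_{Q_e}$ or $T_{Q_e}$ is cancelled by the bounds on $w_e$ and $\nabla_zw_e$. At most two summands are nonzero at any $x$. Thus $g\in\mathcal G$ for a sufficiently small $\kappa=\kappa(A,D,r)$.

Finally, the scenario $\iota_{B_k}(\lambda_k^0,0,\dots,0)$ has cost $\kappa|\lambda_k-\lambda_k^0|$. Taking $\lceil1/\kappa\rceil$ copies for each $k$ gives the pins for $\lambda^0$. □

### C.2 A Signed Incidence Kernel

Put $c_0=1/(4r)$ and $\Omega=[c_0,2c_0]^r$. Let $q\ge4r(r+1)$ be an integer, let $h=1/q$, and let $U=\{0,h,\dots,1-h\}^{r-1}$. For $r=1$, the set $U$ is a single point. Define

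$$\ell_{u,b}(y)=\langle(u,1),y\rangle-b,\qquad\psi(t)=\sum_{l=0}^{r+1}(-1)^l\binom{r+1}l|t+l|.$$

The function $\psi$ is continuous, nonzero, and supported in $[-r-1,0]$. The second difference of $|t|$ is twice a hat function, and $\psi$ arises from it, up to sign, by $r-1$ further differences. Therefore

$$|\widehat\psi(s)|\le2|e^{2\pi\mathrm is}-1|^{r-1},\qquad\text{so}\qquad|\widehat\psi(s)|^2(1+1/|s|)^{r-1}\le C.\tag{5}$$

Let $H$ be a Hadamard matrix of order $Q$. For $u\in U$, $b\in[0,1]$ and $y\in\Omega$, put

$$W\big((i,u,b),(j,y)\big)=H_{ij}\,\psi\big(\ell_{u,b}(y)/h\big).$$

**Lemma C.2.** *For $0<\epsilon\le c$, we have $\operatorname{rank}_\epsilon(W)\ge c\,Qq^r\min\{1,h/\epsilon^2\}$.*

*Proof.* Give the rows and the columns their uniform probability measures.

**Step 1: compute the entrywise norms.** For fixed $u$ and $y$, we have $0\le\langle(u,1),y\rangle\le1/2$ and $(r+1)h\le1/4$. Hence $b\mapsto\psi(\ell_{u,b}(y)/h)$ is supported in $[0,1]$. It follows that

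$$\|W\|_{L^1}=h\|\psi\|_1,\qquad\|W\|_{L^2}^2=h\|\psi\|_2^2.$$

**Step 2: bound the operator norm.** Write $y=(v,t)$ with $v\in\mathbb R^{r-1}$. The integral operator with kernel $W$ is the tensor product of $H^{\top}/Q$, which has norm $Q^{-1/2}$, and

$$Sf(v,t)=h^{r-1}\sum_{u\in U}\int_0^1\psi\Big(\frac{t+\langle u,v\rangle-b}h\Big)f(u,b)\,db.$$

This formula defines $Sf$ on all of $[0,1]^{r-1}\times\mathbb R$. With $f$ extended by zero in $b$, the Fourier transform of $Sf$ in $t$ is

$$h^r\,\widehat\psi(h\theta)\sum_{u\in U}e^{2\pi\mathrm i\theta\langle u,v\rangle}\widehat f(u,\theta).$$

For $\theta\ne0$, these exponentials in $v$ are orthogonal on every axis-parallel cube of side $1/|h\theta|$. We can cover $[0,1]^{r-1}$ by such cubes with total volume at most $(1+1/|h\theta|)^{r-1}$. By (5) and Plancherel's theorem,

$$\|Sf\|^2\le Ch^{2r}\sum_{u\in U}\int_0^1|f(u,b)|^2\,db=Ch^{r+1}\|f\|^2.$$

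Thus $\|W\|_{\rm op}^2\le Ch^{r+1}/Q$.

**Step 3: compare with a low-rank kernel.** Let $m=\operatorname{rank}_\epsilon(W)$. Since $W$ is uniformly continuous, rounding $b$ and $y$ to fine grids gives a step kernel $B$ of rank at most $m$ with $|W-B|\le2\epsilon$. For $\epsilon\le\|\psi\|_2^2/(4\|\psi\|_1)$, Step 1 gives

$$\langle W,B\rangle\ge ch,\qquad\|B\|_{L^2}^2\le C(h+\epsilon^2).$$

The trace norm of $B$ is at most $\sqrt m\,\|B\|_{L^2}$, so $\langle W,B\rangle\le\|W\|_{\rm op}\sqrt m\,\|B\|_{L^2}$. With Step 2, this gives $m\ge cQq^rh/(h+\epsilon^2)$. □

### C.3 The Hard Cost

Fix a smooth function $\chi:\mathbb R^r\to[0,1]$ that is supported in $(0,1)^r$ and equals $1$ on $[c_0,3c_0]^r$.

**Proposition C.3.** *Let $r\le2D$. There is $R=R(D,r)$ such that, for every $0<\tau\le c$, some $R$-pinned $g\in\mathcal G$ has $\operatorname{rank}_\tau(g)\ge c\tau^{-\alpha}$.*

*Proof.* Put $\beta=1+2d/r\in[2,3]$. The identity $\alpha=\max\{2d/\beta,\ d+2-\beta\}$ also holds at $r=2D$.

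**Step 1: choose the scales.** Let $0<a\le1$. Let $L$ be the least power of two with $L\ge a^{-(1-d/r)}$, and put $q=4r(r+1)\lceil a^{-(\beta-2)}\rceil$. Then

$$L^2q\asymp a^{-1},\qquad(Lq)^r\asymp a^{-d},\qquad L^rq^{r-d}\asymp L^{2d}\le L^{2D}.\tag{6}$$

Let $H$ be the Sylvester Hadamard matrix of order $Q=L^r$, with columns indexed by $j\in\{0,\dots,L-1\}^r$.

**Step 2: define the cost.** A hyperplane $\ell_{u,b}$ has $r$ parameters. We read $d$ of them from the scenario and put the rest into the index $e$. Let $\mathcal E$ consist of the tuples

$$e=(i,\sigma,u_d,\dots,u_{r-1}),$$

where $i$ is a row of $H$, $\sigma=\pm1$, and each $u_k$ lies in $\{0,h,\dots,1-h\}$. By (6), $|\mathcal E|=2L^rq^{r-d}\le CL^{2D}$.

For $z\in\mathcal K$, set $(u_1,\dots,u_{d-1},b)=(z_1,\dots,z_d)$ and

$$w_e(z,\lambda)=L^{-2}\sum_{j:\,H_{ij}=\sigma}\chi(L\lambda-j)\,\ell_{u,b}(L\lambda-j).$$

The summands have disjoint supports, and each derivative in $\lambda$ contributes one factor of $L$. The hypotheses of Lemma C.1 therefore hold with $A=A(D,r)$. Let $g$ be the resulting cost.

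**Step 3: extract the kernel.** Each row $(i,u,b)$ of $W$ and each sign $\sigma$ determine an index $e$ and a point $z$, whose unused coordinates we set to zero. Write $x_\sigma=\iota_e(z)$.

Let $\mathbf e_r$ be the last coordinate vector. For $y\in\Omega$ and $0\le l\le r+1$, we have $\chi(y+lh\mathbf e_r)=1$. Consequently,

$$\sum_{\sigma=\pm1}\sum_{l=0}^{r+1}\sigma(-1)^l\binom{r+1}l\,g\Big(x_\sigma,\frac{j+y+lh\mathbf e_r}L\Big)=\frac{\kappa}{L^2q}\,W\big((i,u,b),(j,y)\big).$$

Here the quadratic term cancels in the sum over $\sigma$. The left side takes linear combinations of rows and then of columns, so

$$\operatorname{rank}_\tau(g)\ge\operatorname{rank}_\epsilon(W),\qquad\epsilon=2^{r+2}L^2q\tau/\kappa\asymp\tau/a.$$

By Lemma C.2, (6), and $h\asymp a^{\beta-2}$, there is a constant $C_1\ge1$ such that

$$\operatorname{rank}_\tau(g)\ge c\,a^{-d}\min\{1,a^\beta/\tau^2\}\qquad\text{whenever }C_1\tau\le a\le1.$$

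The choice $a=C_1\tau$ gives $c\tau^{-(d+2-\beta)}$. The choice $a=C_1\tau^{2/\beta}$ gives $c\tau^{-2d/\beta}$. Both are admissible for small $\tau$, and we take the better one. □

### C.4 Proof of Theorem 4.1

*Proof.* **Upper bound.** Lemma A.1 and Proposition B.4 give one encoder–decoder pair of dimension at most $C\tau^{-\alpha}\Gamma(\tau)$ that works for all $N$.

For fixed $N$, Amir et al. (2023) give a continuous $\phi$ of dimension at most $2N(D+1)+1$ whose sum is injective on $N$-point multisets. By compactness, $F_g$ is a continuous function of this sum on its range. Tietze's theorem extends that function to a decoder. Thus $m^\star(N,\tau)\le CN$.

**Lower bound.** A cost may ignore some decision coordinates, so it suffices to treat $r\le2D$. For small $\tau$, apply Proposition C.3 at accuracy $4(R+1)\tau$, and then apply Proposition A.4. This gives

$$2m^\star(N,\tau)\ge m^\star(N,\tau)+1\ge c\min\{N,\tau^{-\alpha}\}.$$

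For the remaining $\tau$, the bound follows from $m^\star\ge1$ after decreasing $c$. □

## D PROOF OF THE SAMPLE-COMPLEXITY RESULT

### D.1 Proof of Theorem 4.2(i)

*Proof.* Put $\vartheta=D+r/2>2$ and $t_j=2^{-j}$. Let $J$ be the least integer with $4t_J^2\le\varepsilon/8$. The learner chooses any $\widehat g\in\mathcal G$ that agrees with all labels. It outputs the approximation of $F_{\widehat g}$ from Theorem 4.1 with $\tau=\sqrt\varepsilon/2$, which has the stated latent dimension.

**Step 1: cover the costs.** By Bronshtein (1976), the class $\mathcal C$ has a uniform $t$-cover of size at most $\exp(Ct^{-r/2})$ for $0<t\le1$. Apply this at each point of a $t$-net of $\mathcal K$, with $t$ a small constant multiple of $t_j$. This gives a uniform $t_j$-net $\mathcal N_j\subset\mathcal G$ with $\log|\mathcal N_j|\le Ct_j^{-\vartheta}$. Note that $|F_g-F_{g'}|\le\|g-g'\|_\infty$.

**Step 2: control the error at each scale.** Put $p_j=M^{-1}\log(2^j|\mathcal N_j|/\zeta)$. Suppose that $g'\in\mathcal N_j$ has $\Pr(|F_{g'}-F_g|>t_j)>p_j$ under $\mathcal D_N$. The probability that $F_{g'}$ is within $t_j$ of all $M$ labels is then at most $e^{-Mp_j}$. By a union bound, with probability at least $1-\zeta$ this happens for no such $g'$ and no $1\le j\le J$.

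Work on this event. The point of $\mathcal N_j$ nearest to $\widehat g$ fits all labels within $t_j$. Hence $Z=|F_{\widehat g}-F_g|$ satisfies $\Pr(Z>2t_j)\le p_j$ for every $1\le j\le J$.

**Step 3: sum over scales.** Since $Z\le2$ and $\vartheta>2$,

$$\mathbb EZ^2\le4t_J^2+16\sum_{j=1}^Jt_j^2p_j\le\frac\varepsilon8+\frac{C\big(\varepsilon^{1-\vartheta/2}+\log(1/\zeta)\big)}M.$$

For the stated $M$, this is at most $\varepsilon/4$. The risk of the output is at most $2\tau^2+2\,\mathbb EZ^2\le\varepsilon$. □

### D.2 Proof of Theorem 4.2(ii)

*Proof.* **Step 1: construct independent labels.** Let $L\ge1$ be an integer and let $|\mathcal E|=L^{2D}$. For bits $\sigma_{e,j}\in\{0,1\}$, indexed by $e\in\mathcal E$ and $j\in\{0,\dots,L-1\}^r$, apply Lemma C.1 to

$$w_e(z,\lambda)=L^{-2}\sum_j\sigma_{e,j}\,\chi(L\lambda-j).$$

The constants $A,\kappa,R$ can be chosen to depend only on $D$ and $r$.

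Fix $y\in\Omega$ and put $\lambda^j=(j+y)/L$. Let $N\ge R+1$ and $n=\lfloor N/(R+1)\rfloor$. Let $X_{e,j}$ consist of $n$ copies of $\iota_e(0)$, completed by the pins for $\lambda^j$. These sets do not depend on the bits. By (1), the label of $X_{e,j}$ is

$$\frac{n\kappa}N\big(A\|\lambda^j\|_2^2+\sigma_{e,j}L^{-2}\big).$$

Each label therefore reveals exactly one bit, and its two possible values differ by at least $cL^{-2}$. Let $\mathcal D_N$ be uniform on these $L^{2D+r}$ sets.

**Step 2: bound the risk.** Draw the bits independently and uniformly, and suppose that the learner requests at most half of the labels. Conditional on everything it sees, the unseen bits remain independent and uniform. For each unseen set, at least one value of its bit makes the prediction error at least $cL^{-2}/2$. With probability at least $1/2$, at least half of the unseen bits take such a value.

The risk is then at least $c_1L^{-4}$, where $c_1=c_1(D,r)>0$. By averaging, for some fixed choice of bits this happens with probability at least $1/2$ over the learner's run.

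Take $L=\lfloor(c_1/(2\varepsilon))^{1/4}\rfloor$, which is positive for small $\varepsilon$. Then $c_1L^{-4}>\varepsilon$. A learner that succeeds with probability at least $3/4$ must therefore have a budget greater than $L^{2D+r}/2\ge c\,\varepsilon^{-(2D+r)/4}$. □
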